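# Self-Normalized Exponential Inequalities for Subsampled Martingales and the Constant 4/π

Claude

*Autonomous unpublished manuscript*

**Abstract** The inequalities of Delyon and Wang give Gaussian tail bounds for square integrable martingales normalized by $p[S]_n+p'\langle S\rangle_n$. We study how far $[S]_n$ can be reduced by subsampling. It can be replaced by the sum of squared increments along any grid, even one chosen after the path is seen, if Wang's weight $p'$ is increased by an absolute constant. For grids of stopping times we characterize the least $p'$ for every $p$. For both kinds of grid, some $p$ works if and only if $p'>4/\pi$, whereas the barrier without subsampling is $1/2$. The lower bound comes from explicit martingales with two-point increments. The constant $4/\pi$ is also optimal in a Freedman inequality that restricts only the increments of the running maximum. We apply the results to linear regressions with batched data.

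**Keywords** exponential inequalities; self-normalized martingales; subsampling; optimal constants

**MR(2010) Subject Classification** 60E15; 60G42; 60F10

## 1. Introduction

Throughout, $S=(S_k,\mathcal F_k)_{k=0,\dots,n}$ is a real square integrable martingale with $S_0=0$ and differences $\xi_k=S_k-S_{k-1}$. Its two quadratic variations are

$$[S]_k=\sum_{i=1}^k\xi_i^2,\qquad \langle S\rangle_k=\sum_{i=1}^k\mathbb E[\xi_i^2|\mathcal F_{i-1}].$$

For $p>0$, put

$$g(s)=\exp\{s-\tfrac p2s^2\},\qquad q(p)=\sup_{s\ne0}\frac{2(g(s)-1-s)}{s^2}.$$

Wang [1] proved that if $p'\ge q(p)$, then for all $x,v>0$,

$$\mathbb P(S_n\ge x,\ p[S]_n+p'\langle S\rangle_n\le v^2)\le\exp\Big\{-\frac{x^2}{2v^2}\Big\}.\tag{1.1}$$

The pair $(1,1)$ is due to Bercu and Touati [2], and the pair $(\frac13,\frac23)$ to Delyon [3]. Explicit weights for $p>\frac18$ appear in [4]. The function $q$ decreases from $\infty$ to $\frac12$ as $p$ runs over $(0,\infty)$.

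Another line of work starts from Freedman's inequality [5], in which $\langle S\rangle_n$ is the only random term but all $\xi_i$ are at most $a$. Dzhaparidze and van Zanten [6] removed this hypothesis by adding the squares of the large increments. Fan, Grama and Liu [7] showed that only the increments $\xi_i>a$ need be added.

Each of these results charges for every large upward increment, even one that merely undoes an earlier fall. We ask whether increments may be allowed to cancel before they are squared. The strongest such reduction that respects the order of time is

$$Q_n=\min_{0=k_0<\dots<k_m=n}\ \sum_{j=1}^m(S_{k_j}-S_{k_{j-1}})^2,$$

where $m$ is also free. For the simple random walk, $[S]_n=n$ while $Q_n=|S_n|$. Applying (1.1) to a subsampled martingale does not answer the question. That changes $\langle S\rangle_n$ as well, and the minimizing indices need not be stopping times.

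We prove that

$$\mathbb P(S_n\ge x,\ pQ_n+p'\langle S\rangle_n\le v^2)\le\exp\Big\{-\frac{x^2}{2v^2}\Big\}\tag{1.2}$$

holds for every $p>0$ with $p'=q(p)+14$, and we find the limit of this improvement:

*There is a $p>0$ such that (1.2) holds for all martingales and all $x,v>0$ if and only if $p'>4/\pi$.*

The obstruction is already present on deterministic, equally spaced grids. It exceeds both the barrier $\frac12$ in (1.1) and the weight $1$ that suffices for conditionally Gaussian increments. We know of no earlier inequality of the form (1.2).

The upper bounds use the method of excessive functions of Dubins and Savage [8] and Burkholder; see [9]. Our explicit special function is, up to a Gaussian factor, a parabolic cylinder function. Such functions also occur in sharp moment inequalities with predictable brackets [10]. The basic example is a form of bold play [8], whose jumps back to a fixed level resemble those of Azéma's martingale [11].

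Section 2 contains the results and the example, Section 3 treats linear regressions, and Section 4 gives the proofs.

## 2. Main results

A *grid* is a sequence $\tau$ of stopping times $0=\tau_0\le\dots\le\tau_m=n$. We consider three substitutes for $[S]_k$:

1. $R^{(1)}_k=[S]^\tau_k=\sum_j(S_{\tau_j\wedge k}-S_{\tau_{j-1}\wedge k})^2$.
2. $R^{(2)}_k=Q_k$.
3. $R^{(3)}_k=G_k$, the minimum defining $Q_k$ when the intermediate indices may be taken from $\{0,\dots,k\}$ in any order.

Equivalently, the values $S_0,\dots,S_k$ cut the segment between $0$ and $S_k$ into intervals, and $G_k$ is the sum of their squared lengths. Clearly $G_k\le Q_k\le[S]_k^\tau$.

For $i\in\{1,2,3\}$, write $V_k=pR^{(i)}_k+p'\langle S\rangle_k$. Let $q_i(p)$ be the infimum of those $p'>0$ for which

$$\mathbb E\Big[\exp\Big\{tS_n-\frac{t^2}2V_n\Big\}\Big]\le1\tag{2.1}$$

for all $n$, all martingales, all real $t$ and, if $i=1$, all grids. By scaling, it suffices to test $t=1$. Each $q_i$ is nonincreasing, and (2.1) holds at $p'=q_i(p)$ by monotone convergence. Inequality (2.1) is the hypothesis of the self-normalized bounds of de la Peña and Pang [12], so those bounds apply to $(S_n,\sqrt{V_n})$.

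The numbers $q_i(p)$ are also the exact thresholds for Gaussian tails.

**Theorem 2.1** *Let $p,p'>0$ and $i\in\{1,2,3\}$. If $p'\ge q_i(p)$, then for all $x,v>0$,*

$$\mathbb P(S_k\ge x\text{ and }V_k\le v^2\text{ for some }k\le n)\le\exp\Big\{-\frac{x^2}{2v^2}\Big\}.\tag{2.2}$$

*If $p'<q_i(p)$, there are $\delta>0$ and a sequence of martingales (with grids, if $i=1$) and numbers $x,v>0$, along which $x/v\to\infty$ and*

$$\mathbb P(S_n\ge x,\ V_n\le v^2)\ge\exp\Big\{-(1-\delta)\frac{x^2}{2v^2}\Big\}.\tag{2.3}$$

The next theorem reduces the determination of $q_1$ to a deterministic problem. For a locally bounded Borel function $h:[0,\infty)\to[0,\infty)$, set

$$J(h)=\int_0^\infty g\Big(h(r)-\int_0^rh\Big)\exp\Big\{-r-\frac{p'}2\int_0^rh^2\Big\}\,\mathrm dr.$$

**Theorem 2.2** *Let $p,p'>0$. Then $p'\ge q_1(p)$ if and only if $J(h)\le1$ for every such $h$. If $p'<q_1(p)$, then (2.3) holds with deterministic, equally spaced grids and with increments that conditionally take at most two values.*

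Thus it is enough to test martingales that drift downwards, jump upwards once, and stop. Our main estimates are the following.

**Theorem 2.3** *There are absolute constants $c_0,C_0>0$ such that*

$$q(p)\le q_1(p)\le q_2(p)\le q_3(p)\le q(p)+14,\qquad p>0,\tag{2.4}$$

$$\frac4\pi+\frac{c_0}{1+p}\le q_1(p)\le\frac4\pi e^{1/(2p)},\qquad p>0,\tag{2.5}$$

$$q_2(p)\le\frac4\pi+C_0\sqrt{\frac{\ln p}p},\qquad p\ge2.\tag{2.6}$$

Together with Theorem 2.1, this proves the assertions about (1.2). Since $q(p)\to\infty$ as $p\to0$, all four thresholds are asymptotically equivalent for small $p$. Table 1 shows their limits for large $p$.

| Statistic | $[S]_n$ | $[S]^\tau_n$ | $Q_n$ | $G_n$ |
|---|---|---|---|---|
| Limit of the least $p'$ | $1/2$ | $4/\pi$ | $4/\pi$ | in $[4/\pi,\,14.5]$ |

Table 1 The thresholds as $p\to\infty$

We have not determined the last entry, nor the exact values of $q_2(p)$ and $q_3(p)$. The constant 14 is not optimized.

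The number $4/\pi$ comes from the function

$$u(y)=\int_0^\infty re^{-yr-r^2/2}\,\mathrm dr,\qquad u(0)=1,\quad u'(0)=-\sqrt{\pi/2}.$$

**Example 2.4** Let $(\eta_k)$ be independent Bernoulli variables with mean $\rho$, and let $\nu=\min\{k:\eta_k=1\}$. For $a>0$, put

$$\xi_k=a(1-\rho)^{-k}(\eta_k-\rho)\mathbf 1_{\{k\le\nu\}},\qquad k\le n=\lceil\rho^{-2}\rceil.$$

Then $S_k=a-a(1-\rho)^{-k}\le0$ for $k<\nu$, and $S_k=a$ for $k\ge\nu$. As $\rho\to0$, the pair $(S_n,\langle S\rangle_n)$ converges in law to $(a,\,a^2(e^{2T}-1)/2)$, where $T$ is standard exponential. By (4.7) below, for $\lambda,\kappa>0$,

$$\mathbb E[\exp\{\lambda S_n-\kappa\langle S\rangle_n\}]\longrightarrow e^{\lambda a}u(a\sqrt\kappa).\tag{2.7}$$

For $\lambda=1$ and small $a$, the limit is $1+a(1-\sqrt{\pi\kappa/2})+O(a^2)$. Subsampling at times $0$ and $n$ costs only $pa^2/2$ in the exponent. Hence no $p$ can compensate for $p'=2\kappa<4/\pi$.

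The same constant governs Freedman's inequality.

**Theorem 2.5** *For $a,x,v>0$, let $A$ be the event that there exist $0=k_0<\dots<k_m\le n$ with*

$$S_{k_j}-S_{k_{j-1}}\le a\ \ (1\le j\le m),\qquad S_{k_m}\ge x,\qquad\langle S\rangle_{k_m}\le v^2.$$

*Then*

$$\mathbb P(A)\le\exp\Big\{-\frac{x^2}{2(\frac4\pi v^2+ax)}\Big\}.\tag{2.8}$$

*In particular, if $\max_{j\le k}S_j$ increases by at most $a$ at each step, this bounds $\mathbb P(S_k\ge x\text{ and }\langle S\rangle_k\le v^2\text{ for some }k)$. Even in that case, no bound $C'\exp\{-x^2/(2(Kv^2+Cax))\}$ with constants $0<K<4/\pi$ and $C,C'>0$ is valid in general.*

Freedman's bound has $v^2+ax/3$ in the denominator, but it requires every increment to be at most $a$. In Theorem 2.5, upward jumps below the running maximum are unrestricted.

## 3. Application to linear regressions

Consider the model $X_k=\theta\phi_{k-1}+\varepsilon_k$. The noise variables are identically distributed with mean zero and variance $\sigma^2>0$, and $\varepsilon_k$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$. The regressor $\phi_{k-1}$ is square integrable and $\mathcal F_{k-1}$-measurable. Unlike in [1], it may depend on past observations.

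Suppose that a grid divides the data into batches, and that batch $j$ reports only

$$I_j=\sum_{\tau_{j-1}<k\le\tau_j}\phi_{k-1}^2\qquad\text{and}\qquad\widehat\theta_j=\frac1{I_j}\sum_{\tau_{j-1}<k\le\tau_j}\phi_{k-1}X_k,$$

with $0/0=0$. Put $I=\sum_jI_j$. The pooled least-squares estimator is $\widehat\theta=\sum_jI_j\widehat\theta_j/I$. Inequality (1.1) involves individual residuals, which are not reported. The following bound needs only the summaries and $\sigma^2$.

**Theorem 3.1** *Let $p,p'>0$. If $p'\ge q_1(p)$, and in particular if $p'=\frac4\pi e^{1/(2p)}$, then for all $x,v>0$,*

$$\mathbb P\Big(I|\widehat\theta-\theta|\ge x,\ \ p\sum_jI_j^2(\widehat\theta_j-\theta)^2+p'\sigma^2I\le v^2\Big)\le2\exp\Big\{-\frac{x^2}{2v^2}\Big\}.$$

*If $p'<q_1(p)$, and in particular if $p'\le4/\pi$, there are a two-point noise law and a fixed batch length for which this fails for suitable regressors, $n$, $x$ and $v$, whatever constant replaces the factor 2.*

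## 4. Proofs of theorems

We start with a form of Cramér's change of measure.

**Lemma 4.1** *Let $(X_j,Y_j)$ be independent copies of a pair $(X,Y)$ with $Y\ge0$ and $\mathbb Ee^{X-Y}>1$. There are $\alpha,\beta,\zeta>0$ such that, for all large $N$,*

$$\mathbb P\Big(\sum_{j\le N}X_j\ge N\alpha,\ \sum_{j\le N}Y_j\le N\beta\Big)\ge e^{-N(\alpha-\beta-\zeta)}.$$

**Proof** Choose an event $E=\{|X|+Y\le M\}$ with $Z=\mathbb E[e^{X-Y}\mathbf 1_E]>1$. Define $\mathrm d\widetilde{\mathbb P}=Z^{-1}e^{X-Y}\mathbf 1_E\,\mathrm d\mathbb P$. Jensen's inequality gives $\widetilde{\mathbb E}[X-Y]\ge\ln Z$. Set

$$\zeta=\tfrac16\ln Z,\qquad\alpha=\widetilde{\mathbb E}X-\zeta>0,\qquad\beta=\widetilde{\mathbb E}Y+\zeta.$$

Under $\widetilde{\mathbb P}^{\otimes N}$ with $N$ large, both sample means are within $\zeta$ of their expectations with probability at least $\frac12$. In that case the event in the lemma occurs and $\sum(X_j-Y_j)\le N(\alpha-\beta+4\zeta)$. Its original probability is therefore at least $\frac12Z^Ne^{-N(\alpha-\beta+4\zeta)}=\frac12e^{-N(\alpha-\beta-2\zeta)}$. □

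Run $N$ independent copies of a martingale one after another, joining their grids. The terminal values and the predictable variations add, while each $R^{(i)}$ is at most the sum of its values on the copies. Applying Lemma 4.1 to $(\lambda S_n,V_n/2)$ gives the following principle. If, for some $\lambda,C>0$,

$$\mathbb P(S_n\ge x,\ V_n\le v^2)\le Ce^{-\lambda x+v^2/2}\quad\text{for all martingales and all }x,v>0,\tag{4.1}$$

then $\mathbb E e^{\lambda S_n-V_n/2}\le1$ for all martingales. By scaling, (4.1) therefore implies $q_i(p/\lambda^2)\le p'/\lambda^2$.

**Proof of Theorem 2.1** For (2.2), stop $S$ at the first $k$ with $S_k\ge x$ and $V_k\le v^2$. Apply (2.1) to the stopped martingale with $t=x/v^2$, and use Markov's inequality.

If $p'<q_i(p)$, some martingale has $\mathbb Ee^{S_n-V_n/2}>1$. Join $N$ copies and apply Lemma 4.1 with $x=N\alpha$ and $v^2=2N\beta$. Since $x^2/(2v^2)=N\alpha^2/(4\beta)\ge N(\alpha-\beta)$, we obtain (2.3) with $\delta=4\beta\zeta/\alpha^2$. □

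For $\kappa>0$, let $\mathcal B_\kappa$ be the class of functions $U:\mathbb R\to(0,\infty)$ such that for every $s$ there is a slope $\ell$ with

$$U(z)\le U(s)+\ell(z-s)+\kappa U(s)(z-s)^2,\qquad z\in\mathbb R.\tag{4.2}$$

Positivity forces $|\ell|\le2\sqrt\kappa\,U(s)$, so

$$U(z)\le U(s)(1+\sqrt\kappa\,|z-s|)^2.\tag{4.3}$$

Thus $U$ is continuous, and $U(s)\ge U(0)(1+\sqrt\kappa|s|)^{-2}$. The class $\mathcal B_\kappa$ increases with $\kappa$. If $U\in\mathcal B_\kappa$ and $C,\gamma>0$, then $s\mapsto CU(s_0+\gamma s)$ belongs to $\mathcal B_{\gamma^2\kappa}$. A positive pointwise infimum of members of $\mathcal B_\kappa$ is again a member: at a given $s$, take a minimizing sequence whose slopes converge.

**Lemma 4.2** *Let $U\in\mathcal B_\kappa$ with $U(0)=1$, and let $\chi\le\ln U$ be a Borel function. For a grid $\tau$, write $\Delta_j=S_{\tau_j}-S_{\tau_{j-1}}$. Then*

$$Z_j=\exp\Big\{\sum_{l\le j}\chi(\Delta_l)-\kappa\langle S\rangle_{\tau_j}\Big\}$$

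*is a supermartingale for $(\mathcal F_{\tau_j})$, with $Z_0=1$.*

**Proof** Integrate (4.2) against the conditional law of $\xi_k$. For $\mathcal F_{k-1}$-measurable $s$, this gives

$$\mathbb E[U(s+\xi_k)|\mathcal F_{k-1}]\le U(s)\big(1+\kappa\mathbb E[\xi_k^2|\mathcal F_{k-1}]\big)\le U(s)e^{\kappa(\langle S\rangle_k-\langle S\rangle_{k-1})}.$$

So, from time $\tau_{j-1}$ on, $U(S_k-S_{\tau_{j-1}})\exp\{-\kappa(\langle S\rangle_k-\langle S\rangle_{\tau_{j-1}})\}$ is a positive supermartingale starting at 1. Stop it at $\tau_j$. □

For a differentiable function $U$, write

$$P_s(z)=U(s)+U'(s)(z-s)+\kappa U(s)(z-s)^2.$$

**Lemma 4.3** *Let $U$ be nondecreasing on $(-\infty,b)$, with locally Lipschitz derivative. Suppose that for each $s<b$ there is $H(s)\ge b$ such that $s'\mapsto P_{s'}(H(s))$ attains its minimum over $(-\infty,b)$ at $s$. Then $P_s(z)\ge U(z)$ for all $s,z<b$.*

**Proof** At almost every $s$,

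$$\partial_sP_s(z)=(z-s)\big(U''(s)-2\kappa U(s)+\kappa U'(s)(z-s)\big).$$

This vanishes at $z=H(s)$, and hence

$$\partial_sP_s(z)=\kappa U'(s)(z-s)(z-H(s)).$$

For $z<b$, the right side is nonpositive when $s<z$ and nonnegative when $s>z$. Therefore $P_s(z)\ge P_z(z)=U(z)$. □

**Proof of Theorem 2.2** Put $\kappa=p'/2$ and $g^*=\max g=g(1/p)$.

*Necessity.* Suppose that $J(h)>1$. The integrand defining $J$ is at most $g^*e^{-r}$. Approximating $h$ almost everywhere and in $L^2_{\rm loc}$, we may assume that it is continuous and supported in some $[0,L]$. With $\rho=L/n$ and $\eta_k,\nu$ as in Example 2.4, set

$$\xi_k=h(k\rho)(\eta_k-\rho)\mathbf 1_{\{k\le\nu\}}.\tag{4.4}$$

Then

$$S_n=h(\nu\rho)-\rho\sum_{k\le\nu}h(k\rho),\qquad\langle S\rangle_n=\rho(1-\rho)\sum_{k\le\nu}h(k\rho)^2.$$

As $n\to\infty$, $\nu\rho$ converges in law to a standard exponential variable. Thus $\mathbb E[g(S_n)e^{-\kappa\langle S\rangle_n}]\to J(h)>1$, and (2.1) fails for the grid $\{0,n\}$ when $n$ is large. Joining copies as in Theorem 2.1 gives (2.3) on equally spaced grids.

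*Sufficiency.* Let $B$ be the infimum of all members of $\mathcal B_\kappa$ that majorize $g$. The constant $g^*$ is one of them, so $B\in\mathcal B_\kappa$ and $g\le B\le g^*$. If $B(0)=1$, Lemma 4.2 gives (2.1). We assume $B(0)>1$ and construct $h$ with $J(h)>1$.

*Step 1: the contact set.* We have $B(1/p)=g(1/p)$. Suppose that $B(s)=g(s)$ and $s<s'<1/p$. Put $\gamma=(1-ps')/(1-ps)\in(0,1)$. The function

$$z\mapsto\frac{g(s')}{g(s)}B(s+\gamma(z-s'))$$

belongs to $\mathcal B_\kappa$ and equals $g(s')$ at $s'$. It is at least

$$g(s')\exp\{(1-ps')(z-s')-\tfrac p2\gamma^2(z-s')^2\}\ge g(z).$$

Hence $B(s')=g(s')$. By continuity, there is $b\in(0,1/p]$ such that $B>g$ on $(-\infty,b)$ and $B=g$ on $[b,1/p]$.

*Step 2: a differential equation.* For $s<b$, define the locally Lipschitz function

$$F(s,w)=\max_{b\le z\le1/p}\Big\{\frac{g(z)-w}{z-s}-\kappa w(z-s)\Big\}.$$

Since $F(s,0)>0>F(s,g^*)$, the solution of $U_N'=F(s,U_N)$ with $U_N(-N)=0$ exists on $[-N,b)$ and lies in $(0,g^*]$ for $s>-N$.

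It is also nondecreasing. Indeed, if $w\ge0$ and $F(s,w)\ge0$, a maximizing $z$ has $g(z)\ge w$, so $F(s',w)\ge0$ for all $s'\in(s,b)$. Consequently $U_N'(s)\ge0$ implies $U_N\ge U_N(s)$ on $[s,b)$. Apply this at a maximum point of $U_N$ on $[-N,s']$ to see that the maximum equals $U_N(s')$.

Solutions do not cross, so $U_N$ increases with $N$. The limit $U$ is a positive, bounded, nondecreasing solution on $(-\infty,b)$, and $U'$ is locally Lipschitz. The equation says that $P_s\ge g$ on $[b,1/p]$, with equality at some point. Let $H(s)$ be the largest such point. Then $H$ is upper semicontinuous, hence Borel.

*Step 3: comparison with $B$.* Lemma 4.3 gives $P_s\ge U$ on $(-\infty,b)$. Also $P_s\ge B$ on $[b,\infty)$, because $B=g$ on $[b,1/p]$, $B\le g^*$, and $P_s$ increases to the right of $s$. Define

$$W=\min(U,B)\ \text{ on }(-\infty,b),\qquad W=B\ \text{ on }[b,\infty).$$

Then $W\in\mathcal B_\kappa$: use the parabola of $B$ where $W=B$, and $P_s$ elsewhere.

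Suppose that $\lambda=\sup g/W>1$. By (4.3), $g/W$ is continuous and tends to 0 at $-\infty$. It is at most 1 on $[b,\infty)$, so the supremum is attained at some $s_0<b$. But $\lambda W$ majorizes $g$, so $B(s_0)\le\lambda W(s_0)=g(s_0)$, contrary to Step 1. Thus $W\ge g$, whence $W\ge B$ and $U(0)\ge B(0)>1$.

*Step 4: the function $h$.* Let $y(r)$ be the inverse of the locally bi-Lipschitz map

$$y\mapsto\int_0^y\frac{\mathrm dz}{z+H(-z)}$$

of $[0,\infty)$ onto itself. Set $h(r)=y(r)+H(-y(r))$, so that $y(r)=\int_0^rh$. With $D(r)=\exp\{-r-\kappa\int_0^rh^2\}$, we have almost everywhere

$$\frac{\mathrm d}{\mathrm dr}\big[U(-y(r))D(r)\big]=-P_{-y(r)}\big(H(-y(r))\big)D(r)=-g\big(h(r)-y(r)\big)D(r).$$

Integration gives $J(h)=U(0)>1$. □

We next construct an explicit member of $\mathcal B_\kappa$.

**Lemma 4.4** *For $c>0$ and $\kappa=\frac2\pi e^c$, there is $U\in\mathcal B_\kappa$ with $U(0)=1$ and $U(s)\ge e^{\min(s,c)}$ for all $s$.*

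**Proof** The function $u$ decreases to 0 and is strictly log-convex by the Cauchy–Schwarz inequality. Thus $\mu=-u'/u$ is positive and strictly decreasing. Two integrations by parts give

$$u(y)-yu'(y)+y^2u(y)=1.\tag{4.5}$$

We claim that

$$\mu(y)^2\ge\frac\pi2u(y),\qquad y\ge0.\tag{4.6}$$

Write $3u'^2-2uu''$ as a symmetric double integral in $(r_1,r_2)$, and substitute $r_1=wz$, $r_2=w(1-z)$. With $\beta=z(1-z)$, it becomes

$$\int_0^\infty w^5e^{-yw-w^2/2}\int_0^1\beta(5\beta-1)e^{w^2\beta}\,\mathrm dz\,\mathrm dw.$$

The inner integral is at least $e^{w^2/5}\int_0^1\beta(5\beta-1)\,\mathrm dz=0$. Hence $u^{-1/2}$ is convex, and comparing its derivatives at $y$ and $0$ gives (4.6).

Consider $U_0(s)=u(\max(-s,0))$ and its parabolas with $\kappa=1$. By (4.5), $P_s(0)=1$ for every $s<0$. Lemma 4.3, with $b=H=0$, gives $P_s\ge U_0$ on $(-\infty,0)$. On $[0,\infty)$ we have $P_s\ge1=U_0$. At $s\ge0$, the slope $\ell=0$ satisfies (4.2). So $U_0\in\mathcal B_1$.

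Choose $y_c$ with $u(y_c)=e^{-c}$. Put $\gamma=1/\mu(y_c)$ and $U(s)=e^cU_0(\gamma s-y_c)$. By (4.6), $\gamma^2\le\frac2\pi e^c$, so $U$ lies in the required class. On $(-\infty,y_c/\gamma]$, the function $\ln U$ is convex, with value 0 and slope 1 at the origin. Thus $U(s)\ge e^s$ there. Beyond that interval, $U=e^c$. □

By (4.5), the derivative of $u(ye^r)\exp\{-r-y^2(e^{2r}-1)/2\}$ in $r$ is $-\exp\{-r-y^2(e^{2r}-1)/2\}$. This proves the identity used in Example 2.4:

$$u(y)=\int_0^\infty\exp\Big\{-r-\frac{y^2}2(e^{2r}-1)\Big\}\,\mathrm dr,\qquad y\ge0.\tag{4.7}$$

The next lemma handles indices chosen after the path is seen.

**Lemma 4.5** *Let $\psi:\mathbb R\to\mathbb R$ be nondecreasing and 1-Lipschitz, with $\psi(0)=0$. Let $c>0$, $\kappa=\frac2\pi e^c$ and $y\in\mathbb R$. The probability that there exist $0=k_0<\dots<k_m\le n$ with*

$$\psi(S_{k_j})-\psi(S_{k_{j-1}})\le c\ \ (1\le j\le m),\qquad\psi(S_{k_m})-\kappa\langle S\rangle_{k_m}\ge y$$

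*is at most $e^{-y}$.*

**Proof** Define a level $M_k$, starting from $M_0=0$. If $0<\psi(S_k)-M_{k-1}\le c$, *accept* time $k$ and put $M_k=\psi(S_k)$. Otherwise put $M_k=M_{k-1}$. The accepted times, followed by repetitions of $n$, form a grid $\tau$.

For any sequence as in the statement, $M_{k_j}\ge\psi(S_{k_j})$ by induction. Indeed, $\psi(S_{k_j})\le M_{k_j-1}+c$, so either $\psi(S_{k_j})\le M_{k_j-1}$ or $k_j$ is accepted.

At the $l$-th accepted time, $M$ increases by at most $\min(\Delta_l,c)$. Let $\tau_j$ be the last accepted time not exceeding $k_m$, with $j=0$ if there is none. Then

$$\sum_{l\le j}\min(\Delta_l,c)-\kappa\langle S\rangle_{\tau_j}\ge M_{k_m}-\kappa\langle S\rangle_{k_m}\ge y.$$

Now apply Lemmas 4.2 and 4.4 and the maximal inequality for positive supermartingales. □

**Proof of Theorem 2.3** We divide the proof into four steps.

*Step 1: proof of (2.5).* Since $g(s)\le e^{\min(s,1/(2p))}$, the upper bound follows from Lemmas 4.2 and 4.4.

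For the lower bound, let $p'=2\gamma^2\ge q_1(p)$ with $\gamma>0$. Fix $a>0$ and $b\ge0$, and put $r_0=\ln(1+1/a)$. Take

$$h(r)=ae^r\ \ (r\le r_0),\qquad h(r)=(1+b)e^{r-r_0}\ \ (r>r_0).$$

Then $h(r)-\int_0^rh$ equals $a$ before $r_0$ and $b$ afterwards. By (4.7),

$$J(h)=g(a)u(\gamma a)+\frac{a\,e^{-\gamma^2(1+2a)/2}}{1+a}\big[g(b)u(\gamma+\gamma b)-g(a)u(\gamma+\gamma a)\big].$$

Theorem 2.2 gives $J(h)\le1$. Put $\gamma_0=\sqrt{2/\pi}$. Expanding to first order as $a\to0$, we get

$$\frac\gamma{\gamma_0}\ge1+e^{-\gamma^2/2}\big[g(b)u(\gamma+\gamma b)-u(\gamma)\big].\tag{4.8}$$

The choice $b=0$ shows that $\gamma\ge\gamma_0$.

Since $\gamma_0\mu(\gamma_0)<\gamma_0\mu(0)=1$, there are absolute constants $\gamma_1>\gamma_0$ and $\beta>0$ such that $z\mu(z)\le1-\beta$ on $[\gamma_0,\gamma_1]$. If $\gamma\le\gamma_1$, take $b=\beta/p$. Log-convexity gives

$$g(b)u(\gamma+\gamma b)\ge u(\gamma)\exp\{b-\tfrac p2b^2-b\gamma\mu(\gamma)\}\ge u(\gamma)e^{\beta^2/(2p)}.$$

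Then (4.8) yields $\gamma/\gamma_0\ge1+e^{-\gamma_1^2/2}u(\gamma_1)\beta^2/(2p)$. If instead $\gamma>\gamma_1$, then $p'>2\gamma_1^2>4/\pi$. In both cases $p'\ge4/\pi+c_0/(1+p)$.

*Step 2: the first three inequalities in (2.4).* Take $n=1$ and $\xi_1=s(\eta_1-\rho)$. As $\rho\to0$,

$$\mathbb E\big[g(S_1)e^{-p'\langle S\rangle_1/2}\big]=1+\rho\big(g(s)-1-s-\tfrac{p'}2s^2\big)+o(\rho).$$

Hence $q_1\ge q$. The inequalities $q_1\le q_2\le q_3$ follow from $G_n\le Q_n\le[S]^\tau_n$.

*Step 3: the last inequality in (2.4).* Write $q=q(p)$ and $\omega(d)=\ln g(\min(d,1/p))$ for $d\ge0$. The function $\omega$ is nondecreasing and 1-Lipschitz, and $\omega(0)=0$. It satisfies

$$\omega(d)\ge d-\tfrac p2d^2,\qquad e^{\omega(d)}\le1+d+\tfrac q2d^2.$$

For a finite set $K\subset\mathbb R$, let $\Lambda(K)$ be the sum of $\omega$ over the gaps between consecutive points. Inserting a point at distance $d$ from some point of $K$ increases $\Lambda$ by at most $\omega(d)\le d$. Moreover,

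$$S_n-\tfrac p2G_n\le\Lambda(\{S_0,\dots,S_n\}).$$

Fix $L>0$. Let $\tau_j$ be the first $k>\tau_{j-1}$ with $|S_k-S_{\tau_{j-1}}|\ge L$, or $n$ if there is none. Insert the points block by block. Within block $j$, work outwards from $S_{\tau_{j-1}}$ on each side.

Suppose that $|\Delta_j|\ge L$. The side opposite to the exit contributes at most $L$. The exit side contributes at most $l+\omega(|\Delta_j|-l)$ for some $l\in[0,L]$, and this is at most $L+\omega(|\Delta_j|-L)$. There is at most one nonempty block with $|\Delta_j|<L$, and it contributes at most $2L$. Thus

$$S_n-\tfrac p2G_n\le2L+\sum_j\chi(\Delta_j),$$

where $\chi(d)=2L+\omega(|d|-L)$ for $|d|\ge L$, and $\chi(d)=0$ otherwise.

Comparing coefficients in $|d|-L$ shows that $e^{\chi(d)}\le1+\kappa d^2$, provided that

$$\kappa L^2\ge e^{2L}-1,\qquad2\kappa L\ge e^{2L},\qquad2\kappa\ge qe^{2L}.$$

Take $2\kappa=q+14$, and note that $8(e-1)<14$. If $q\le8$, all three conditions hold with $L=\frac12$. If $q>8$, take $L=4/q$. Convexity gives $qe^{8/q}\le q+8(e-1)$, which is the third condition. It implies $\kappa L\ge2e^{2L}$, and hence the other two.

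The function $1+\kappa s^2$ belongs to $\mathcal B_\kappa$. Lemma 4.2 therefore gives

$$\mathbb E\big[\exp\{S_n-\tfrac p2G_n-\kappa\langle S\rangle_n\}\big]\le e^{2L}.$$

So (4.1) holds with $\lambda=1$, and $q_3(p)\le2\kappa=q+14$.

*Step 4: proof of (2.6).* Let $p\ge20$, and put

$$\delta=\sqrt{6\ln p/p}\le1,\qquad\kappa=\tfrac2\pi e^\delta,\qquad N=\lceil x/\delta\rceil.$$

Consider the cells $((l-1)\delta,l\delta]$ for $1\le l\le N$. For a set $\mathcal A$ of cells, let $\psi_{\mathcal A}(s)$ be the Lebesgue measure of the part of $(0,x]\cap(-\infty,s]$ lying outside these cells.

Suppose that $S_n\ge x$ and $pQ_n+2\kappa\langle S\rangle_n\le v^2$. Take a sequence $(k_j)$ attaining $Q_n$. Let $\mathcal A$ consist of the cells meeting some interval $(S_{k_{j-1}},S_{k_j}]$ of length greater than $\delta$. An interval of length $d>\delta$ meets at most $d/\delta+2\le3d^2/\delta^2$ cells, so $|\mathcal A|\le3Q_n/\delta^2$.

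Along $(k_j)$, all increments of $\psi_{\mathcal A}(S)$ are at most $\delta$. Also $\psi_{\mathcal A}(S_n)\ge x-|\mathcal A|\delta$, so

$$\psi_{\mathcal A}(S_n)-\kappa\langle S\rangle_n\ge x-\frac{v^2}2+|\mathcal A|\Big(\frac{p\delta^2}6-\delta\Big).$$

Apply Lemma 4.5 to each deterministic $\mathcal A$ and sum. With $\epsilon=e/(p\delta)$, we obtain

$$\mathbb P(S_n\ge x,\ pQ_n+2\kappa\langle S\rangle_n\le v^2)\le e^{-x+v^2/2}\Big(1+\frac ep\Big)^N\le2e^{-(1-\epsilon)x+v^2/2}.$$

This is (4.1) with $\lambda=1-\epsilon$. Since $\epsilon\le\min(\delta,\frac14)$,

$$q_2(2p)\le q_2\Big(\frac p{(1-\epsilon)^2}\Big)\le\frac4\pi\,\frac{e^\delta}{(1-\epsilon)^2}=\frac4\pi+O(\delta).$$

This proves (2.6) for $p\ge40$. The range $2\le p\le40$ follows from (2.4) by enlarging $C_0$. □

**Proof of Theorem 2.5** Apply Lemma 4.5 to $tS$, with $\psi(s)=s$ and $c=ta$. With $w=4v^2/\pi$, it gives

$$\mathbb P(A)\le\exp\{-tx+\tfrac12t^2we^{ta}\}.$$

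Take $t=x/(w+ax)$. Then $we^{ta}\le w/(1-ta)=w+ax$, and (2.8) follows. For the statement about the running maximum, take the $k_j$ to be the successive record times.

Now let $0<K<4/\pi$ and $C>0$. Put $\kappa=K/2$ and $\lambda=1-Ca/2$. For small $a$, we have $\lambda>0$, and the limit in (2.7) is

$$1+a\big(1-\sqrt{\pi K/4}\big)+O(a^2)>1.$$

Fix such an $a$ and a sufficiently small $\rho$, and join $N$ copies of Example 2.4. The running maximum of the resulting martingale increases by at most $a$ at each step. Lemma 4.1, applied to $(\lambda S_n,\kappa\langle S\rangle_n)$, gives $x,v>0$ for which the joined martingale ends at or above $x$, with predictable variation at most $v^2$, with probability at least $\exp\{-\lambda x+\kappa v^2+N\zeta\}$. On the other hand,

$$\frac{x^2}{2(Kv^2+Cax)}\ge x-\frac{Kv^2+Cax}2=\lambda x-\kappa v^2.$$

Letting $N\to\infty$ rules out every constant $C'$. □

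**Proof of Theorem 3.1** For $S_k=\sum_{l\le k}\phi_{l-1}\varepsilon_l$, we have

$$S_n=I(\widehat\theta-\theta),\qquad\langle S\rangle_n=\sigma^2I,\qquad[S]_n^\tau=\sum_jI_j^2(\widehat\theta_j-\theta)^2.$$

The upper bound is (2.2) applied to $S$ and $-S$. For the converse, realize (4.4) by

$$\varepsilon_k=\frac{\sigma(\eta_k-\rho)}{\sqrt{\rho(1-\rho)}},\qquad\phi_{k-1}=\frac{\sqrt{\rho(1-\rho)}}\sigma\,h(k\rho)\mathbf 1_{\{k\le\nu\}},$$

and restart the rule for the regressors in each batch. The noise law and the batch length stay fixed as the number of batches grows, and (2.3) gives the claim. □
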